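# The Price of Uniformity in Bipartite Traveling Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

An inter-league schedule is *uniform* if, in every time slot, one entire league is at home and the other is on the road. Such schedules are easy to build and to administer, but they can force extra travel. We ask how much they can force when the two leagues are large.

For teams in the plane, the answer is 20%. As the number $n$ of teams per league grows, the worst-case ratio between the best uniform schedule and the best unrestricted schedule tends to exactly $6/5$. The limit is the same over all $\ell_1$-embeddable distances, which include Euclidean distances in every dimension, and two cities suffice to attain it. The triangle inequality alone does not give this bound: for arbitrary metrics and $n$ divisible by three, the worst-case ratio lies between $9/7-O(1/n)$ and $4/3$.

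## 1. Introduction

Suppose that two leagues $X$ and $Y$, of $n$ teams each, set aside part of the season for inter-league play. The simplest plan is to send all of $Y$ on the road for a few games, then all of $X$, and to keep alternating. The teams of a league then share one calendar of home dates. An organizer who adopts this plan would like to know what it costs in travel.

Hoshino and Kawarabayashi (2011) formalized inter-league scheduling as the *Bipartite Traveling Tournament Problem (BTTP)*, a variant of the Traveling Tournament Problem (Easton, Nemhauser, & Trick, 2001). They called the schedules just described *uniform*, wrote *BTTP\** for the problem restricted to them, and proved both problems NP-complete. Their NBA schedule is uniform, while their optimal schedule for Japanese baseball is not. They also placed six teams in the plane so that dropping uniformity saves 2.39%, and asked for the worst placement of six teams.

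Later work has concentrated on approximating *BTTP* itself (see Van Bulck, Yang, Goossens, & Trick, 2026). Hoshino and Kawarabayashi (2013) obtained the ratio $2+O(1/n)$ for $n$ divisible by three, and Zhao and Xiao (2024) obtained $3/2+\varepsilon$ for all $n$. Both guarantees come from schedules that stagger the home stands, so neither limits the cost of uniformity. To our knowledge, the only bounds on that cost have been the factor of about $1.024$ in the six-team example and the factor $3$ that holds for every feasible schedule.

We determine the cost for large leagues. If the distances embed in $\ell_1$, some uniform schedule is within a factor $6/5+o(1)$ of the trivial lower bound, in which each team plans its travel alone. The error term does not depend on the dimension, and $6/5$ is best possible. The bound is false for one league taken separately, which can lose a third. The proof shows that whenever one league suffers this much, the other has savings to offset it. Our theorems compare optimal values, and we make no claim about running time.

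Section 2 gives the definitions, and Section 3 proves the upper bound. In Section 4, we match it with a caricature of the Japanese baseball map. Section 5 treats arbitrary metrics, where we do not determine the exact constant, and Section 6 lists some open problems.

## 2. Definitions

An *instance* consists of two $n$-team leagues $X$ and $Y$ and a symmetric distance $d$ on $X\cup Y$ that satisfies the triangle inequality. Teams may share a city, but $d$ is not identically zero. A schedule has $2n$ slots, in each of which every team plays one inter-league game. It must obey three rules:

(a) *at-most-three*: home stands and road trips have at most three games.

(b) *no-repeat*: no two teams meet in consecutive slots.

(c) *each-venue*: every team visits every team of the other league exactly once.

Teams start and finish at home, and move directly between the *stops* of a road trip. Let $D$ be the least total travel of a schedule, and $D^*$ the least total travel of a uniform schedule. We call $D^*/D$ the *price of uniformity*.

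| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $y_0$ | $x_0$ | $x_1$ | $x_2$ | $\mathbf{x_0}$ | $\mathbf{x_2}$ | $\mathbf{x_1}$ |
| $y_1$ | $x_1$ | $x_2$ | $x_0$ | $\mathbf{x_1}$ | $\mathbf{x_0}$ | $\mathbf{x_2}$ |
| $y_2$ | $x_2$ | $x_0$ | $x_1$ | $\mathbf{x_2}$ | $\mathbf{x_1}$ | $\mathbf{x_0}$ |

Table 1: A uniform schedule for $n=3$, with home games in bold.

Table 1 illustrates where the price comes from. If $x_0$ and $x_1$ share a remote city, every visitor would like to play them back to back. But $x_2$ needs a guest in slot 2, so $y_1$ makes the long journey twice.

An *itinerary* from a location $v$ over a set $Z$ of teams is a collection of road trips from $v$, each with at most three stops, that visits every team of $Z$ once. The *individual lower bound* $ILB_t$ is the length of a shortest itinerary from $t$ over the other league. Write
$$L=\sum_{t\in X\cup Y}ILB_t,\qquad d(v,Z)=\sum_{z\in Z}d(v,z),\qquad S=\sum_{y\in Y}d(y,X).$$
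A road trip is at least twice as long as the distance to its farthest stop. Hence $ILB_y\ge\frac23d(y,X)$, similarly for $x\in X$, and
$$\tfrac43S\le L\le D\le D^*.\tag{1}$$

Let $o$ be a team minimizing $R=d(o,X\cup Y)$. Put $r(t)=d(o,t)$ and $r(Z)=d(o,Z)$. Averaging $d(x,x')\le d(x,y)+d(y,x')$ over $y$ gives $\sum_{x,x'}d(x,x')\le2S$, and the same holds for $Y$. So the distances over all ordered pairs of teams sum to at most $6S$, and
$$nR\le3S\le\tfrac94L.\tag{2}$$

**Definition 1.** *An instance is an $\ell_1$ instance if each team $t$ can be identified with a $0/1$ vector $(t_i)$ so that $d(s,t)=\sum_i\mu_i|s_i-t_i|$ for some positive weights $\mu_i$.*

These are exactly the instances that embed isometrically in $\ell_1$. They include all instances in Euclidean spaces, on spheres with great-circle distance, and on weighted trees (Deza & Laurent, 1997). With the inner product $\langle s,t\rangle=\sum_i\mu_is_it_i$, we have $d(s,t)=\|s-t\|^2$.

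**Definition 2.** *A ternary cover of a set $Z$ of teams is a permutation $\sigma$ of $Z$ whose cycle lengths are all divisible by three. Its weight is $\sum_{z\in Z}d(z,\sigma z)$.*

When $3$ divides $|Z|$, let $T_Z$ be the least weight of a ternary cover. When $3$ divides $n$, put $T=T_X+T_Y$. All constants hidden in $O(\cdot)$ are absolute.

## 3. Theoretical Results

The upper bound rests on six lemmas. The first three hold for every instance, and the last three use the $\ell_1$ structure. The proofs of Lemmas 2 and 5 are in Appendix A.

**Lemma 1.** *If $3$ divides $n$, then $D^*\le\frac23(2S+nT)$.*

The construction extends the rotating triplets of Hoshino and Kawarabayashi (2011). The averaging over three offsets is the tour partitioning idea of Haimovich and Rinnooy Kan (1985).

*Proof.* Let $n=3m$, and let $\sigma$ and $\tau$ be optimal ternary covers of $X$ and $Y$. Give each team a label $\lambda\in\mathbb Z_3$ so that applying $\sigma$ or $\tau$ adds one to the label. Call the teams with label $u$ in the two leagues $x_{1,u},\dots,x_{m,u}$ and $y_{1,u},\dots,y_{m,u}$.

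Take any Latin squares $A$ and $B$ of order $m$, and divide the season into $m$ periods of six slots. In period $s$:

- in the first three slots, $y_{j,u}$ visits $z,\sigma z,\sigma^2z$, where $z=x_{A(j,s),u}$;
- in the last three slots, $x_{i,u}$ visits $z,\tau z,\tau^2z$, where $z=y_{B(i,s),u}$.

Every slot is a perfect matching, because the columns of $A$ and $B$ are permutations. Since the rows are permutations, a team with label $u$ starts one road trip at each opponent with label $u$, and these trips partition the other league. In the six slots of a period, the games $\{x,y\}$ have $\lambda(x)-\lambda(y)=0,1,2,0,2,1$ respectively. So *no-repeat* holds, also between periods, and the schedule is feasible and uniform.

Each period uses every edge of both covers twice, which contributes $2mT$ in total. The remaining travel is to and from home. Team $y$ travels the leg between $y$ and $x$ once if $\lambda(x)-\lambda(y)\ne1$, and otherwise not at all. Team $x$ travels it once if $\lambda(x)-\lambda(y)\neq2$, and otherwise not at all. If we first add a uniformly random element of $\mathbb Z_3$ to all labels in $X$, each event has probability $2/3$. The expected total is then $\frac43S+\frac23nT$. □

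**Lemma 2.** *Let $n=3m+e$, with $e\in\{1,2\}$ and $m\ge54$. Delete from each league the $e$ teams closest to $o$, and let $S^\circ$ and $T^\circ$ refer to the remaining instance. Then the original instance has $D^*\le\frac23(2S^\circ+3mT^\circ)+O(R)$.*

Deleting teams cannot increase $L$, and $R=O(L/n)$ by (2). So, up to an error of $O(L/n)$, it suffices to compare $2S+nT$ with $L$ when $3$ divides $n$.

**Lemma 3.** *Suppose that $3$ divides $|Z|$ and that some itinerary from $v$ over $Z$ has length $C$. Then $T_Z\le C$ and $d(v,Z)+T_Z\le2C$.*

*Proof.* Turn each three-stop trip $v,a,b,c,v$ into the triangle $abc$. If the trip has length $C_0$, the triangle has perimeter at most $C_0$. Its perimeter plus $d(v,\{a,b,c\})$ equals $C_0+d(v,b)+d(a,c)$. This is at most $2C_0$, since each diagonal of a quadrilateral is at most half its perimeter.

The number of teams on the shorter trips is divisible by three. Concatenate these trips and skip $v$, obtaining one cycle whose weight is at most their total length. Finally, the length of a trip with at most two stops is at least the sum of the distances from $v$ to its stops. □

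Related comparisons between itineraries and cycle packings appear in Zhao and Xiao (2024). Lemma 3 leads only to the ratio $4/3$. To do better, we will also join similar road trips directly to one another.

For a random team $z$ in an $\ell_1$ instance, with independent copy $z'$, define its *spread* by
$$V(z)=\tfrac12\,\mathbb E\,d(z,z')=\mathbb E\|z-\mathbb Ez\|^2 .$$
The next lemma is the heart of the argument.

**Lemma 4.** *In an $\ell_1$ instance, let $a,b,c$ be random teams with any joint distribution, and let $y$ be a random team independent of $(a,b,c)$. Put $C=d(y,a)+d(a,b)+d(b,c)+d(c,y)$. Then*
$$V(y)+V(a)\le\mathbb E\,d(y,a),\tag{3}$$
$$5\,\mathbb E\,d(y,b)+2\,\mathbb E\,d(a,c)+3V(y)+2V(a)+2V(c)-V(b)\le4\,\mathbb E\,C.\tag{4}$$

*Proof.* Both inequalities are linear in $d$, so we may treat one coordinate at a time. Thus $a,b,c,y$ are random bits, with means $\alpha,\beta,\gamma,q$. By independence,
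$$\mathbb E\,d(y,a)=V(y)+V(a)+(\alpha-q)^2,$$
and likewise for $b$ and $c$. This proves (3). Now let
$$\Delta=\mathbb E\big[C-2d(y,b)\big]+\mathbb E\big[d(a,b)+d(b,c)-d(a,c)\big].$$
By the three identities above, the right side of (4) minus the left side equals
$$2\Delta+2(\alpha-q)^2+2(\gamma-q)^2-(\beta-q)^2 .$$
Complementing all bits if necessary, assume that $t=\beta-q\ge0$. Put $g=2\beta-\alpha-\gamma$. Since $2(\alpha-q)^2+2(\gamma-q)^2\ge(\alpha+\gamma-2q)^2=(2t-g)^2$, it is enough to prove
$$t^2-(2t-g)^2\le2\Delta.\tag{5}$$

Let $\xi=\Pr(b=1,\ a\ne c)$ and $\eta=\Pr(b=1,\ a=c=0)$. Both brackets in $\Delta$ are always non-negative. The first equals $2$ when $y=b=1$ and $a\ne c$. The second equals $2$ when $b=1$ and $a=c=0$. Hence
$$\Delta\ge2q\xi+2\eta .$$
We also have $g=\mathbb E(2b-a-c)\le\xi+2\eta$ and $\xi+\eta\le\beta$, so $g-t\le q+\eta$.

If $g\le t$, the left side of (5) is at most zero. Otherwise $t<g\le\xi+2\eta$, and
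$$t^2-(2t-g)^2=(g-t)(3t-g)\le2t(q+\eta)\le2q(\xi+2\eta)+2t\eta\le2q\xi+4\eta,$$
where the last step uses $q+t\le1$. This proves (5). □

To apply Lemma 4, we replace a visitor by a random team that sees the other league in nearly the same way. A spectral argument, in the spirit of weak regularity (Frieze & Kannan, 1999), supplies such teams in any dimension.

**Lemma 5.** *For each $\delta>0$ there is a $K=K(\delta)$ with the following property. In any $\ell_1$ instance with all distances at most $1$, league $Y$ can be partitioned into at most $K$ cells so that*
$$\sum_{x\in X}|d(x,y)-d(x,y')|\le4\delta n$$
*whenever $y$ and $y'$ share a cell. The same holds with $X$ and $Y$ exchanged.*

**Lemma 6.** *In an $\ell_1$ instance with $3\mid n$ and all distances at most $1$, we have, for every $\delta>0$,*
$$2S+nT\le\tfrac95L+38\delta n^2+18K(\delta)^3n .$$

*Proof.* Partition both leagues by Lemma 5. For a team $t$, let $\tilde t$ be a uniformly random member of its cell. Put $W_X=\sum_{x\in X}V(\tilde x)$, and define $W_Y$ likewise.

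Fix $y\in Y$ and a shortest itinerary for $y$. Place two of its road trips in the same *group* if their stops run through the same sequence of cells. There are at most $3K^3$ groups. For a group $G$ of $g$ trips, let $z_1,\dots,z_k$ be the stops of a uniformly random trip in $G$, chosen independently of $\tilde y$. Let $I=\sum_{i<k}d(z_i,z_{i+1})$.

We first chain the trips of $G$ into a path. Order them at random and traverse them alternately forwards and backwards, omitting $y$. At most $g/2$ of the new links join two first stops, and for $g\geq2$ each such link has expected length $\frac{2g}{g-1}V(z_1)$. The same holds for last stops. Spreads are at most $1/2$, and $g^2/(g-1)\le g+2$. So for some order, the links have total length at most
$$g\,\big(V(z_1)+V(z_k)\big)+2 .$$

We now form two ternary covers of $X$. In the first, we chain every group and join all the paths into one cycle, at an extra cost of at most $1$ per group. In the second, we close each three-stop trip into a triangle, and chain and join only the shorter trips. Averaging the two covers with weights $3/5$ and $2/5$ gives
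$$T_X\le\sum_G|G|\,\theta_G+9K^3,\tag{6}$$
where
$$\theta_G=\begin{cases}\mathbb E\,I+\frac25\,\mathbb E\,d(z_1,z_3)+\frac35\big(V(z_1)+V(z_3)\big)&\text{if }k=3,\\[2pt]\mathbb E\,I+V(z_1)+V(z_k)&\text{if }k\le2.\end{cases}$$

Let $C=d(\tilde y,z_1)+I+d(z_k,\tilde y)$. We claim that every group satisfies
$$\sum_{i=1}^k\mathbb E\,d(\tilde y,z_i)+\theta_G+\frac15\sum_{i=1}^k\big(V(\tilde y)-V(z_i)\big)\le\frac95\,\mathbb E\,C.\tag{7}$$

- For $k=3$, multiplying (7) by five and subtracting $5\,\mathbb E\,C$ gives exactly (4).
- For $k=2$, the left side is $\mathbb E\,C+\frac45(V(z_1)+V(z_2))+\frac25V(\tilde y)$, and (3) gives the claim.
- For $k=1$, the left side is $\frac12\mathbb E\,C+\frac95V(z_1)+\frac15V(\tilde y)$, which is at most $\frac75\mathbb E\,C$ by (3).

The $i$th stops of a group all lie in one cell. The number $|G|V(z_i)$ is the sum of their squared deviations from their own mean, so it is at most the sum of their squared deviations from the mean of that cell. Every team of $X$ is a stop exactly once. Therefore
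$$\sum_G\sum_i|G|\,V(z_i)\le W_X .$$

Multiply (7) by $|G|$, sum over the groups, and apply (6). Then replace $\tilde y$ by $y$ in the distances. By Lemma 5, this changes the total distance to $X$ by at most $4\delta n$, and the length of the itinerary by at most $8\delta n$. We obtain
$$d(y,X)+T_X+\tfrac15\big(nV(\tilde y)-W_X\big)\le\tfrac95ILB_y+19\delta n+9K^3 .$$
Summing over $y$ gives
$$S+nT_X+\tfrac n5(W_Y-W_X)\le\tfrac95\sum_{y\in Y}ILB_y+19\delta n^2+9K^3n .$$
Add the same inequality with the leagues exchanged. The terms in $W_X$ and $W_Y$ cancel, and the lemma follows. □

The error in Lemma 6 scales with the diameter, so it is too large when a few teams are very remote. We treat those teams separately, as Haimovich and Rinnooy Kan (1985) did for remote customers in vehicle routing.

**Theorem 1.** *For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$, such that every $\ell_1$ instance with $n\ge n_0$ satisfies*
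$$D^*\le\left(\tfrac65+\varepsilon\right)L\le\left(\tfrac65+\varepsilon\right)D .$$

*Proof.* Fix an integer $J\ge2$. By Lemmas 1 and 2 and inequality (2), it suffices to show that
$$2S+nT\le\tfrac95L+O(nR/J)\tag{8}$$
whenever $3$ divides $n$ and $n$ is large in terms of $J$.

Let $r_k$ be the $k$th largest value of $r$ in $X$ plus the $k$th largest in $Y$. Then $r_1\ge\dots\ge r_n$ and $\sum_kr_k=R$. Put $m_0=3\lfloor n/(3J2^J)\rfloor$. The $J$ ranges $(m/2,m]$ with $m=2m_0,4m_0,\dots,2^Jm_0$ are disjoint, so in one of them the $r_k$ sum to at most $R/J$. This $m$ is divisible by three, and
$$\frac n{J2^J}\le m\le\frac nJ,\qquad mr_m\le\frac{2R}J .$$

Call the $m$ teams of each league farthest from $o$ *remote*, and let $H$ be the set of all remote teams. The others form the *core*, an instance with parameters $n'=n-m$, $S'$, $T'$ and $L'$. Its diameter is at most $2r_m\le2^{J+2}R/n$. After rescaling, Lemma 6 with $\delta=2^{-J}/J$ gives, for large $n$,
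$$2S'+n'T'\le\tfrac95L'+O(nR/J).\tag{9}$$

Let $C_X$ and $C_Y$ be the lengths of shortest itineraries from $o$ over $H\cap X$ and $H\cap Y$. Put $C=C_X+C_Y$ and $T''=T_{H\cap X}+T_{H\cap Y}$. Lemma 3 gives $T''\le C$ and $r(H)+T''\le2C$. Hence $4r(H)+5T''\le9C$, or equivalently
$$2r(H)+T''\le\tfrac95\left(C+\tfrac23r(H)\right).\tag{10}$$

Using $d(x,y)\le r(x)+r(y)$ for pairs that contain a remote team, we get $S\le S'+n\,r(H)+mR$. Also $T\le T'+T''$ and $T'\le2R$. Thus
$$2S+nT\le(2S'+n'T')+n\big(2r(H)+T''\big)+O(nR/J).\tag{11}$$

It remains to bound $L$ from below. Take a shortest itinerary over $X$ for a core team $y\in Y$. At most $m$ of its trips have a remote stop. Replace each of these by a trip from $y$ through its core stops, if any, and a trip from $o$ through its remote stops.

The first new trip has length at most $6r_m$. The second exceeds the original trip by at most $6r_m$, since it arises by moving at most three core teams to $o$ and shortcutting. Hence $ILB_y\ge ILB'_y+C_X-12mr_m$, where $ILB'_y$ is computed in the core. The same argument applies to the core teams of $X$.

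A remote team $t$ has $ILB_t\ge\frac23(n\,r(t)-R)$. Summing over all teams and using $C\le2R$, we find
$$L\ge L'+n\left(C+\tfrac23r(H)\right)-O(nR/J).\tag{12}$$
Substituting (9) and (10) into (11) and comparing with (12) proves (8). □

## 4. Japanese Baseball

Two teams of Japan's Pacific League, Tohoku and Hokkaido, are far from all the rest. Hoshino and Kawarabayashi (2011) used this feature to prune their search for an optimal schedule. Taken to its extreme, the same geography is asymptotically the worst case for uniformity.

We first need good non-uniform schedules. The next lemma is a variant of the staggered construction of Hoshino and Kawarabayashi (2013), which Zhao and Xiao (2024) also use.

**Lemma 7.** *Let $n\ge2$, and split each league into an odd number of ordered lists of at most three teams. There is a feasible schedule in which each team's road trips are the lists of the other league, except that one of them may be cut in two by the ends of the season.*

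*Proof.* Number the teams $x_0,\dots,x_{n-1}$ list by list. Define $f:\mathbb Z_{2n}\to\{\pm1\}$ as follows. For $0\le i<n$, set $f(i)=(-1)^k$ if $x_i$ is in the $k$th list, and set $f(i+n)=-f(i)$. Since the number of lists is odd, the maximal cyclic runs of $f$ are the lists, each appearing once with each sign. Define $g$ from $Y$ in the same way.

Read team indices modulo $n$. In slot $s\in\{0,\dots,2n-1\}$, let $x_i$ play $y_j$ whenever $i+j\equiv s\pmod{2n}$, at the home of $x_i$ exactly when $f(i)g(j)=1$. This is well defined, because adding $n$ to both indices preserves the product.

Each pair meets twice, $n$ slots apart and at opposite venues. Every team meets its opponents in cyclic order, and its home stands and road trips follow the runs of $f$ or $g$. □

**Theorem 2.** *Let $n\ge4$. Place two teams of $X$ in one city, and the other $2n-2$ teams in a second city at distance $1$. Then*
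$$D^*\ge4n-4\qquad\text{and}\qquad D\le\tfrac{10}3n+13 .$$
*Consequently, the supremum of $D^*/D$ tends to $6/5$ as $n\to\infty$, whether it is taken over instances on the line, instances in the plane, or all $\ell_1$ instances.*

*Proof.* In a uniform schedule, suppose that $Y$ is on the road during $b$ maximal blocks of slots. Then $X$ is on the road during at least $b-1$ blocks, so the two remote teams together travel at least $4(b-1)$.

A *stay* is a maximal run of games that a team of $Y$ plays in the remote city. It costs $2$ and lasts at most two slots. Two stays are in progress in every slot in which $Y$ is on the road. A block of three such slots therefore contains at least four stays, since no stay covers both its first and its last slot. So a block of $k\le3$ slots contains at least $2(k-1)$ stays. The block lengths sum to $n$, and hence $Y$ travels at least $4(n-b)$. The total is at least $4n-4$.

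For the bound on $D$, apply Lemma 7. Make the remote pair one list of $X$, and split the rest of $X$ so that the number of lists is odd. Split $Y$ into an odd number of lists, at most $\lceil n/3\rceil+1$. Only one team of $Y$ meets the first remote team in the last slot, so the remote list is cut for at most one visitor. Thus $Y$ travels at most $2n+2$. Each remote team travels at most $2(\lceil n/3\rceil+2)$, and the rest of $X$ does not travel. The total is at most $\frac{10}3n+13$.

The last statement now follows from Theorem 1. □

The real league is much kinder to uniformity. We use the distances in Table 11 of Hoshino and Kawarabayashi (2011), for which $S=19639$. The triangles $c_1c_2c_3$ and $c_4c_5c_6$ have total weight $1085$, and the cycle $p_1p_2\cdots p_6$ has weight $3683$. Lemma 1, whose proof does not use the triangle inequality, yields a uniform schedule of at most $45257$ kilometres. This is within 5.4% of their unrestricted optimum of $42950$ kilometres.

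For teams spread evenly over a planar region, the price disappears in the limit. Any $n$ points in the unit square lie on a cycle of length $O(\sqrt n)$ (Few, 1955). So Lemmas 1 and 2, with (1), give $D^*\le L+O(n^{3/2})$. For independent uniformly random locations, $L=\Theta(n^2)$ with probability tending to one, and then $D^*/D=1+O(n^{-1/2})$.

## 5. Arbitrary Distance Matrices

We now assume only the triangle inequality. Theorem 1 fails in this generality, although the price stays well below the trivial factor $3$.

**Theorem 3.** *Every instance with $3\mid n$ satisfies $D^*\le\frac43L$, and every instance with $n$ large satisfies $D^*\le(\frac43+O(1/n))L$. For each $n$ divisible by three, some instance has $D^*\ge(\frac97-O(1/n))D$.*

*Proof.* When $3\mid n$, applying Lemma 3 to a shortest itinerary of every team gives $2S+nT\le2L$. Lemmas 1 and 2 then give both upper bounds.

For the lower bound, give each league a *hub* city holding $n/3$ teams, and $2n/3$ *towns* holding one team each. Join each hub to the towns of its own league, and join every town of $X$ to every town of $Y$. Let $d$ be the shortest-path distance, with all edges of length $1$. Put $h(t)=1$ for hub teams and $h(t)=0$ for town teams. For distinct teams $s$ and $t$,
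$$d(s,t)=\begin{cases}1+h(s)+h(t)&\text{if they are in different leagues,}\\2-h(s)-h(t)&\text{if they are in the same league.}\end{cases}$$

Consider a maximal block of $k\le3$ slots in which one league of a uniform schedule is on the road. The outward legs form a perfect matching between the leagues, so they total $5n/3$. So do the homeward legs. Between consecutive slots, the visitors move by a permutation of the hosts with no fixed point, which costs $4n/3$. The block therefore costs
$$\tfrac{10}3n+\tfrac43(k-1)n\ge2kn .$$
The block lengths sum to $2n$, so $D^*\ge4n^2$.

Now apply Lemma 7 to lists of the form (town, hub, town), first cutting one list in each league if $n/3$ is even. Such a trip costs $4$ for a town team and $6$ for a hub team, and the cuts add $O(1)$ per team. Hence
$$D\le2n\cdot\tfrac n3\cdot\tfrac{14}3+O(n)=\tfrac{28}9n^2+O(n),$$
and $4\big/\frac{28}9=\frac97$. □

## 6. Conclusion

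For large leagues with Euclidean, great-circle or other $\ell_1$ distances, a common home-road calendar adds at most $20\%+o(1)$ to the total travel. Two remote teams are enough to force this much. We close with three questions that our arguments leave open.

The first is the gap in Theorem 3. The bound $\frac43L$ cannot be improved using only three-game blocks. To see this, let $6\mid n$ and put each league in $n/2$ cities of two teams. Let cities of different leagues be at distance $1$, and cities of the same league at distance $2$. Then $L\le2n^2$, while counting stays as in Theorem 2 shows that three-game blocks cost at least $\frac83n^2$.

**Problem 1.** *Over all metrics, does the worst-case price of uniformity tend to $9/7$?*

Theorem 1 says nothing about small leagues. In particular, it does not settle the six-team question of Hoshino and Kawarabayashi.

**Problem 2.** *Is $D^*\le\frac65D$ for every instance in the plane with $n\ge3$?*

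Finally, distances in a road network need not embed in $\ell_1$.

**Problem 3.** *Does Theorem 1 hold for the shortest-path distances of weighted planar graphs?*

## Appendix A.

We first prove Lemma 2, using the classical prolongation of a Latin square along transversals.

*Proof.* Call the deleted teams $x^*_\kappa$ and $y^*_\kappa$, for $0\le\kappa<e$, *new*, and call the others *old*. Schedule the old teams as in Lemma 1, with the best labelling. The travel does not depend on the Latin squares. Take $A$ with $A(s,s)=s$ for all $s$, which exists for every order other than $2$. Let $B(i,s)=A(\pi(i),s)$, for a permutation $\pi$ chosen below.

Number the slots of each three-slot block $p=0,1,2$. In period $s$, give the *mark* $\kappa$ to the away game of $y_{s,p+\kappa}$ in slot $p$ of the first block. Give it also to the away game of $x_{\pi^{-1}(s),p+\kappa}$ in slot $p$ of the second block.

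As $s$ varies, the marked visitors run through all teams with label $p+\kappa$, and their hosts run through all teams with label $2p+\kappa$. So the games with mark $\kappa$ form two perfect matchings of the old teams: $N_\kappa$, with $Y$ on the road, and $N'_\kappa$, with $X$ on the road.

Replace each game "$v$ visits $z$" with mark $\kappa$ by two games in the same slot. Team $v$ visits new team $\kappa$ of $z$'s league, and new team $\kappa$ of $v$'s league visits $z$. Then add $e$ slots at the end, with $Y$ on the road. In added slot $\kappa$, play $N_\kappa$ and let each $y^*_j$ visit $x^*_{(j+\kappa)\bmod e}$. In the same way, add $e$ slots at the start, with $X$ on the road, using the $N'_\kappa$. The result is uniform and satisfies *each-venue* and *at-most-three*.

We check *no-repeat*. In every period, the opponents of $x^*_\kappa$ have labels $\kappa+(0,1,2,0,2,1)$, and those of $y^*_\kappa$ have labels $\kappa+(0,2,1,0,1,2)$. New teams meet only new teams in the added slots, and only old teams elsewhere. Two added slots at the same end share no pair, by *each-venue*. So a repeat can only involve two old teams, at one of the two junctions with the added slots.

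In the schedule of the old teams, let $G_i\subseteq Y$ consist of the opponents of $x_{i,0},x_{i,1},x_{i,2}$ in the first slot and in the matchings $N_\kappa$. For $j=\pi(i)$, let $F_j\subseteq Y$ consist of their opponents in the last slot and in the matchings $N'_\kappa$. The set $G_i$ depends only on $i$, and $F_j$ depends only on $j$, whatever $\pi$ is.

Each of these sets has at most nine members, and each team lies in at most three sets of either family. Hence each set meets at most $27$ sets of the other family. Since $m\ge54$, the bipartite graph of pairs $(i,j)$ with $G_i\cap F_j=\emptyset$ has minimum degree at least $m/2$. By Hall's theorem it has a perfect matching. Taking this matching as $\pi$ excludes repeats at both junctions.

Finally, we bound the extra travel. Each new team has $r\le R/(n-1)$. Replacing a stop $z$ by a new team $z^*$ adds at most $2(r(z)+r(z^*))$, and each old team is replaced $e$ times. Any other added game "$v$ visits $z$" adds at most $2(r(v)+r(z))$. These games consist of $2e$ perfect matchings of old teams and the $n$ away games of each new team. The total is $O(R)$. □

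We now prove Lemma 5.

*Proof.* Complement coordinates so that some team is the zero vector. Then $\|t\|\le1$ for every team $t$. The operator $Qv=\sum_{x\in X}\langle x,v\rangle x$ is positive semidefinite and has trace at most $n$. So its eigenvectors with eigenvalue greater than $\delta^2n$ span a space $U$ of dimension at most $\delta^{-2}$.

Partition $Y$ so that, within a cell, the numbers $\|y\|^2$ differ by at most $\delta$ and the projections onto $U$ differ by at most $\delta$ in norm. The projections lie in the unit ball of $U$, so the number of cells needed is bounded in terms of $\delta$ alone.

Let $y$ and $y'$ share a cell, and put $v=y-y'$, so that $\|v\|^2=d(y,y')\le1$. Splitting $v$ along $U$ and $U^\perp$ gives
$$\sum_{x\in X}\langle x,v\rangle^2=\langle Qv,v\rangle\le n\delta^2+\delta^2n .$$
By Cauchy–Schwarz, $\sum_x|\langle x,v\rangle|\le\sqrt2\,\delta n$. Since $d(x,y)-d(x,y')=\|y\|^2-\|y'\|^2-2\langle x,v\rangle$, the sum in the lemma is at most $(1+2\sqrt2)\delta n\le4\delta n$. □
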